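# The Largest Induced Dipole Moment of a Log-Gas: a Logarithmic Excess for $\beta>2$, and None for $\beta=1,2$

Claude

*Autonomous unpublished manuscript*

> In the Gaussian $\beta$-ensemble scaled to $(-1,1)$, a uniform field $s$ induces the dipole moment $s/2$ for every $N$, as it would in a conducting segment. We study the largest dipole moment $R_\beta(s)$ that the field can induce when $N$ and the weight on $[-1,1]$ are arbitrary. For $\beta=2,1,\frac12,\frac14,\dots$ the excess $R_\beta(s)-s/2$ is shown to be bounded. For each $\beta>2$ an explicit family of weights shows that it is at least $\frac2\pi(1-\frac2\beta-o(1))\log s$ as $s\to\infty$. For all $\beta>0$ and $s\ge1$ it is at most $\frac2\pi\log s+7$. In consequence the Gaussian tail bound for the trace extends to all weights, up to a bounded shift, when $\beta=1$ or $2$, but does not when $\beta>2$.

## 1 INTRODUCTION

Few fluctuation formulas of random matrix theory are exact at finite $N$. One of them, due to Baker and Forrester [1], concerns the dipole moment $S=\sum_{j=1}^Nx_j$. For the eigenvalue density proportional to $\prod_le^{-\beta Nx_l^2}\prod_{j<k}|x_k-x_j|^\beta$, whose limiting support is $(-1,1)$, it states that

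$$\langle e^{tS}\rangle=e^{t^2/4\beta}\qquad\text{for all } N\ge1,\ \beta>0. \tag{1.1}$$

Equivalently, a uniform field of strength $s$, which multiplies the Boltzmann factor by $e^{\beta sS}$, shifts the mean of $S$ by exactly $s/2$. In [1] this is identified, by way of [2], with the response of a conducting segment of length 2.

In macroscopic electrostatics no system of conductors inside a segment is more polarizable than the segment itself. This suggests that (1.1) should survive as an inequality, up to a correction for the discreteness of charge, for every log-gas confined to $[-1,1]$. To formulate the question, call $w$ a *weight* if it is a finite positive measure on $[-1,1]$ with at least $N$ points in its support. Let $\langle\ \rangle_s$ denote the mean for the probability measure proportional to

$$\prod_{1\le j<k\le N}|x_k-x_j|^\beta\prod_{l=1}^Ne^{\beta sx_l}\,w(dx_l), \tag{1.2}$$

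and for $s\ge0$ put

$$R_\beta(s):=\sup_{N,w}\big(\langle S\rangle_s-\langle S\rangle_0\big). \tag{1.3}$$

Since $\frac{d}{ds}\langle S\rangle_s=\beta\,{\rm Var}_s(S)$, the function $R_\beta$ is nondecreasing. A field can be absorbed into the weight, so $R_\beta(s)$ bounds the response between any two fields differing by $s$. For fixed $N$ the means are continuous under weak convergence of weights. The supremum is therefore unchanged if we allow only weights with finite support in $(-1,1)$, or only weights $e^{-V(x)}dx$ with $V$ a polynomial.

The known extensions of (1.1) keep the potential and the field fixed as $N\to\infty$. Johansson [3] recovered (1.1) in this limit for one-cut potentials. The oscillating corrections for several cuts were found by Pastur [4] and Shcherbina [5], and critical potentials are treated in [6]. At finite $N$, the concentration bounds of Maïda and Maurel-Segala [7] for non-convex potentials apply to deviations of $S$ which grow with $N$. The variance inequality obtained by Zhang [8] from Lorentzian polynomials, for $\beta\le2$, gives a bound of order $N$.

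The closest earlier work is that of Breuer and Duits [9]. For $\beta=2$ and an arbitrary weight they prove exponential tail bounds independent of $N$. The variance identity they use gives $R_2(s)\le2s$, which is four times the conductor value.

We show that the conductor value is correct to leading order for all $\beta$, and that the size of the correction depends on $\beta$.

**Theorem 1.** *There is an absolute constant $C_0$ such that for $\beta=2^{1-k}$, $k=0,1,2,\dots$, and all $s\ge0$,*

$$\frac s2\le R_\beta(s)\le\frac s2+C_0. \tag{1.4}$$

**Theorem 2.** *For every $\beta>2$,*

$$\liminf_{s\to\infty}\frac{R_\beta(s)-s/2}{\log s}\ge\frac2\pi\Big(1-\frac2\beta\Big). \tag{1.5}$$

**Theorem 3.** *For every $\beta>0$ and $s\ge1$,*

$$\frac s2\le R_\beta(s)\le\frac s2+\frac2\pi\log s+7. \tag{1.6}$$

Thus the excess is bounded in the orthogonal and unitary cases, and has exact order $\log s$ in the symplectic case. Letting $\beta\to\infty$ in (1.5) shows that $2/\pi$ is the best coefficient in (1.6) that is independent of $\beta$.

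To state the consequences for fluctuations, let $T_\beta(u)$ be the supremum over $N$ and $w$ of the probability, in zero field, that $S-\langle S\rangle_0\ge u$.

**Corollary 4.** *For $\beta$ as in Theorem 1, all $N$ and $w$, all real $t$ and all $u\ge0$,*

$$\big\langle e^{t(S-\langle S\rangle_0)}\big\rangle_0\le e^{t^2/4\beta+C_0|t|},\qquad T_\beta(u+C_0)\le e^{-\beta u^2}. \tag{1.7}$$

*For each $\beta>2$ there are $c,c'>0$ such that for all large $u$,*

$$e^{-\beta u^2+c\,u\log u}\le T_\beta(u)\le e^{-\beta u^2+c'u\log u}. \tag{1.8}$$

*In particular, when $\beta>2$ both inequalities in (1.7) fail for every choice of $C_0$.*

We do not decide whether the excess is bounded for the remaining $\beta<2$, nor whether (1.5) gives the exact coefficient for fixed $\beta>2$.

Section 2 derives Theorem 1 from an estimate for the Schur flow and an inequality relating $\beta$ to $2\beta$. Section 3 constructs the weights for Theorem 2. Section 4 proves Theorem 3 by an entropy argument and deduces the corollary. Section 5 gives an electrostatic interpretation of the coefficient in (1.5).

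## 2 BOUNDED EXCESS IN THE UNITARY AND ORTHOGONAL CASES

### 2.1 The Gaussian weight

We first check that $R_\beta(s)\ge s/2$ for all $\beta>0$. Fix $0<r<1$ and consider the weight $e^{-\beta Nx^2/r^2}dx$ on the whole line. By (1.1) and scaling, $\log\langle e^{tS}\rangle=r^2t^2/4\beta$.

The extreme particles tend in probability to $\pm r$ as $N\to\infty$ [10, Section 2.6]. This remains so after tilting by $e^{tS}$, which only translates the gas by $O(1/N)$. Hence, with the weight restricted to $[-1,1]$, the function $\log\langle e^{tS}\rangle_0$ tends to $r^2t^2/4\beta$ for every $t$. By convexity the derivatives also converge. So $R_\beta(s)\ge r^2s/2$, and we let $r\to1$.

### 2.2 The case $\beta=2$

We may assume that $w$ has infinite support. Let $p_n$ be the orthonormal polynomials of $e^{2sx}w$, and put $a_N=\int xp_Np_{N-1}e^{2sx}dw$. The Christoffel–Darboux formula gives ${\rm Var}_s(S)=a_N^2$ (see [9, (2.2) and (2.9)]).

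Let $\sigma$ be the conjugation-invariant measure on the unit circle whose image under $x=\cos\theta$ is $w$. Let $\alpha_j(s)\in(-1,1)$, $j\ge0$, be the Verblunsky coefficients of $e^{2s\cos\theta}\sigma$, and put $\alpha_j=-1$ for $j<0$. We use two standard facts. The first is the Geronimus relation [11, Theorem 13.1.7],

$$4a_N^2=(1-\alpha_{n-1})(1-\alpha_n^2)(1+\alpha_{n+1}),\qquad n=2N-2. \tag{2.1}$$

The second is that the coefficients evolve by the Schur flow [12]. With a dot denoting $d/ds$,

$$\dot\alpha_j=(1-\alpha_j^2)(\alpha_{j+1}-\alpha_{j-1}). \tag{2.2}$$

For $j<0$ this equation holds trivially. Define

$$F_j:=\alpha_j^2+(1-\alpha_j^2)\alpha_{j-1}\alpha_{j+1}.$$

Expanding (2.1) and using (2.2) gives

$$2\frac d{ds}\langle S\rangle_s=4a_N^2=1+\dot\alpha_n-F_n. \tag{2.3}$$

Since $|\alpha_n|\le1$, the upper bound in (1.4) for $\beta=2$ is a consequence of the following estimate. Note that $F_n$ itself can be close to $-1$.

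**Proposition 2.1.** *There is an absolute constant $C$ such that, for every $T>0$ and every solution $\alpha_j:[0,T]\to[-1,1]$, $j\in\mathbb Z$, of (2.2), one has $\int_0^TF_n\,ds\ge-C$ for all $n$.*

The proof averages a local conservation law over a window whose width grows like the square root of the time. The device is borrowed from virial estimates for the Korteweg–de Vries equation [13, 14].

*Proof.* Take $n=0$. Throughout, $C$ denotes absolute constants. Put

$$v_j=\alpha_{j+1}+\alpha_{j-1},\qquad d_j=\alpha_{j+1}-\alpha_{j-1},$$

and write $\Delta u_j=u_{j+1}-2u_j+u_{j-1}$. Direct calculation gives

$$\frac d{ds}(\alpha_{j-1}\alpha_j)=F_j-F_{j-1} \tag{2.4}$$

and

$$F_j=\Big(\frac12-\frac{\alpha_j^2}4\Big)v_j^2+\frac14\alpha_j^2d_j^2-\frac12\Delta(\alpha^2)_j\ \ge\ \frac14\big(v_j^2+\alpha_j^2d_j^2\big)-\frac12\Delta(\alpha^2)_j. \tag{2.5}$$

Let $\varepsilon(s)=(1+\min(s,T-s))^{-1/2}$. Then $\varepsilon(0)=\varepsilon(T)=1$, $|\dot\varepsilon|\le\varepsilon^3/2$ and $\int_0^T\varepsilon^4ds\le2$. Define

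$$\omega_j=\tanh(\varepsilon/2)\,e^{-\varepsilon|j|},\qquad e_j=\varepsilon(1+\varepsilon|j|),\qquad \psi_j=-\psi_{1-j}=\frac{e^{-\varepsilon j}}{1+e^{-\varepsilon}}\quad(j\ge1).$$

We have $\sum_j\omega_j=1$ and $\psi_j-\psi_{j+1}=\omega_j-\delta_{j0}$. The explicit formulas also give

$$\omega_{j\pm1}\le3\omega_j,\qquad\Delta\omega_j\le2e_j^2\omega_j,\qquad|\dot\omega_j|\le e_j^2\omega_j,\qquad|\dot\psi_j|\le2e_j\omega_j. \tag{2.6}$$

For a sequence $u_j(s)$ write $[u_j]=\int_0^T\sum_j\omega_ju_j\,ds$. Then $[e_j^4]\le C\int_0^T\varepsilon^4ds\le C$. Introduce the finite quantities

$$G=[v_j^2+\alpha_j^2d_j^2],\qquad A=[\alpha_j^4],\qquad D=[d_j^4].$$

Multiplying (2.4) by $\psi_j$ and summing gives $\sum_j\omega_jF_j-F_0$ on the right. Integration by parts in $s$ then gives

$$\int_0^TF_0\,ds=[F_j]-\sum_j\psi_j\alpha_{j-1}\alpha_j\Big|_0^T+\int_0^T\sum_j\dot\psi_j\alpha_{j-1}\alpha_j\,ds. \tag{2.7}$$

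The boundary term is bounded, because $\varepsilon=1$ at both ends. By (2.5), summation by parts and (2.6),

$$[F_j]\ge\tfrac14G-[e_j^2\alpha_j^2]\ge\tfrac14G-CA^{1/2}.$$

Since $\dot\psi_{j+1}-\dot\psi_j=-\dot\omega_j$, the last integrand in (2.7) equals

$$\frac12\sum_j\dot\psi_j\alpha_jv_j-\frac12\sum_j\dot\omega_j\alpha_j\alpha_{j+1}.$$

Estimating these sums by (2.6) and Hölder's inequality, we obtain

$$\int_0^TF_0\,ds\ge\tfrac14G-C\big(1+A^{1/2}+A^{1/4}G^{1/2}\big). \tag{2.8}$$

It remains to bound $A$ by $G$. As $2\alpha_{j+1}=v_j+d_j$ and $|v_j|\le2$, we have $A\le C(G+D)$. The flow equation gives

$$d_j^4=\frac d{ds}(\alpha_jd_j^3)+\alpha_j^2d_j^4-3(\alpha_jd_j)\,d_j\dot d_j,\qquad|\dot d_j|\le|d_{j+1}|+|d_{j-1}|.$$

Apply $[\ \cdot\ ]$ to this identity, and recall that $|d_j|\le2$. After integration by parts the first term contributes at most $16+2[e_j^2d_j^2]\le16+CD^{1/2}$. The second contributes at most $4G$, and the third at most $CG^{1/2}D^{1/2}$. Hence

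$$D\le16+4G+CD^{1/2}\big(1+G^{1/2}\big).$$

It follows that $D\le C(1+G)$, and so $A\le C(1+G)$. The right side of (2.8) is therefore at least $\frac14G-C(1+G)^{3/4}$, which is bounded below. $\square$

### 2.3 Halving $\beta$

The other cases of Theorem 1 follow by iterating the next inequality. Its proof conditions two independent gases on their union, and uses the particle–hole duality of discrete ensembles (see e.g. [15]). For a finite set $X$ write ${\cal V}(X)$ for the product of its pairwise distances.

**Proposition 2.2.** *For all $\beta>0$ and $s\ge0$, $R_\beta(s)\le R_{2\beta}(s)$.*

*Proof.* Let $w$ have a density. Let $X$ and $Y$ be independent samples of (1.2) with fields $0$ and $s$. Almost surely $Z=X\cup Y$ has $2N$ points. Given $Z$, the law of the $N$-subset $Y$ is proportional to

$${\cal V}(Y)^\beta\,{\cal V}(Z\setminus Y)^\beta e^{\beta sS(Y)}.$$

With $f(x)=\prod_{z\in Z}(x-z)$ we have

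$${\cal V}(Z\setminus Y)={\cal V}(Z)\,{\cal V}(Y)\Big/\prod_{y\in Y}|f'(y)|.$$

So, given $Z$, the set $Y$ has the law (1.2) with parameter $2\beta$, weight $\sum_{z\in Z}|f'(z)|^{-\beta}\delta_z$ and field $s/2$. Since $S(Y)=S(Z)-S(X)$, the set $X$ has the same conditional law with field $-s/2$. The conditional mean of $S(Y)-S(X)$ is thus at most $R_{2\beta}(s)$, and we average over $Z$. $\square$

## 3 LOGARITHMIC EXCESS FOR $\beta>2$

### 3.1 A gas on symmetric sites

We place $n$ particles on $2n$ sites $\pm r_1,\dots,\pm r_n$. The sites will be chosen so that a field $-s/2$ holds almost all particles on the left, and hence a field $s/2$ holds almost all of them on the right. Put

$$g(r,r')=\log\left|\frac{r+r'}{r-r'}\right|.$$

**Proposition 3.1.** *Let $r_1,\dots,r_n\in(0,1]$ be distinct, let $s\ge0$, and set*

$$\zeta_j=\exp\Big\{\frac\beta2\Big(\sum_{i\ne j}g(r_j,r_i)-sr_j\Big)\Big\},\qquad\zeta=\sum_j\zeta_j. \tag{3.1}$$

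*There is an even weight on the sites $\pm r_j$ such that, with $N=n$ and field $-s/2$, the configuration $X_0=\{-r_1,\dots,-r_n\}$ has probability at least $e^{-2\zeta}$, and $\langle S\rangle_{-s/2}\le-\sum_jr_j+2\zeta e^{2\zeta}$. Consequently*

$$R_\beta(s)\ge2\sum_jr_j-4\zeta e^{2\zeta}. \tag{3.2}$$

*Proof.* Give mass $c_j>0$ to each of $\pm r_j$, and let $p(x)=\prod_i(x+r_i)$. Any configuration $X$ is obtained from $X_0$ by removing the points $-r_j$, $j\in J$, and adding the points $r_l$, $l\in J'$, where $|J|=|J'|=k$. Writing the Vandermonde determinant in the Lagrange basis for the nodes $X_0$ gives

$$\frac{{\cal V}(X)}{{\cal V}(X_0)}=\left|\det\left[\frac{p(r_l)}{p'(-r_j)\,(r_j+r_l)}\right]_{j\in J,\,l\in J'}\right|.$$

The matrix $[1/(r_j+r_l)]$ is the Gram matrix of the functions $e^{-r_jt}$ in $L^2(0,\infty)$. By the Cauchy–Schwarz and Hadamard inequalities, its $(J,J')$ minor is at most $\prod_{j\in J}(2r_j)^{-1/2}\prod_{l\in J'}(2r_l)^{-1/2}$ in modulus. In the field $-s/2$ we therefore have

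$$\frac{{\rm Pr}(X)}{{\rm Pr}(X_0)}\le\prod_{j\in J}\zeta_j^-\prod_{l\in J'}\zeta_l^+,$$

where

$$\zeta_j^+=c_je^{-\beta sr_j/2}\Big(\frac{p(r_j)}{\sqrt{2r_j}}\Big)^{\beta},\qquad\zeta_j^-=c_j^{-1}e^{-\beta sr_j/2}\Big(\sqrt{2r_j}\,|p'(-r_j)|\Big)^{-\beta}.$$

Since $\zeta_j^+\zeta_j^-=\zeta_j^2$, we can choose $c_j$ so that $\zeta_j^+=\zeta_j^-=\zeta_j$. The probability that exactly $k$ particles are on the right is then at most ${\rm Pr}(X_0)(\zeta^k/k!)^2$. Summing over $k$ shows that ${\rm Pr}(X_0)\ge e^{-2\zeta}$, and that the mean of $k$ is at most $\zeta e^{2\zeta}$.

The bound on the mean of $S$ follows from $S\le-\sum_jr_j+2k$. Finally $\langle S\rangle_{s/2}=-\langle S\rangle_{-s/2}$, because the weight is even, and this gives (3.2). $\square$

### 3.2 Choice of the sites

Fix $\beta>2$ and $0<\delta<\frac12$. Choose an odd polynomial $\chi$, written as $\chi(\cos\theta)=\sum_{m\ {\rm odd}}b_m\cos m\theta$, such that

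$$\chi\le1-\delta\ \text{ on }[0,1],\qquad b_1=\frac4\pi\int_0^{\pi/2}\chi(\cos\theta)\cos\theta\,d\theta\ge\frac4\pi-2\delta. \tag{3.3}$$

To obtain one, smooth the jump of $(1-\frac54\delta)\,{\rm sgn}\,x$ and apply Weierstrass' theorem. In the rest of this section $n$ is large, and constants may depend on $\beta$, $\delta$ and $\chi$, but not on $n$ or $j$.

Let $L=(1-2/\beta)\log n$, and define

$$M(\theta)=\frac1\pi\Big(s\sin\theta+L\sum_mb_m\sin m\theta\Big),$$

where $s=s_n$ is fixed by the condition $M(\pi/2)=n$. Thus $s_n=\pi n+O(\log n)$ and $s_{n+1}-s_n\to\pi$. We have the expansion

$$g(\cos\phi,\cos\theta)=\sum_{m\ {\rm odd}}\frac4m\cos m\phi\cos m\theta.$$

The odd cosines are orthogonal on $(0,\pi/2)$, so for $0<r\le1$,

$$\int_0^{\pi/2}g(r,\cos\theta)\,dM(\theta)=sr+L\chi(r),\qquad\int_0^{\pi/2}\cos\theta\,dM(\theta)=\frac{s+Lb_1}4. \tag{3.4}$$

For odd $m$, $\sin m\theta$ is an odd polynomial in $\sin\theta$. Hence $M(\theta)=n\Phi(\sin\theta)$, where $\Phi$ is an odd polynomial of bounded degree with $\Phi(1)=1$, and $\Phi(y)\to y$ coefficientwise as $n\to\infty$. For large $n$ we have $\frac12\le\Phi'\le2$ on $[-1,1]$. Let $y(\xi)$ be the inverse function of $\Phi$ there, and take

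$$r(\xi)=\sqrt{1-y(\xi)^2},\qquad\xi_j=\frac{j-\frac12}n,\qquad r_j=r(\xi_j)\quad(1\le j\le n).$$

The ratio $r(\xi)^2/(1-\xi)$ is bounded above and below by positive constants on $[0,1)$. The substitution $\xi=M(\theta)/n$ turns $\cos\theta$ into $r(\xi)$ and $dM$ into $n\,d\xi$. As $r$ is monotone on $[0,1]$, the second formula in (3.4) gives

$$2\sum_jr_j=\frac s2+\frac{b_1L}2+O(1). \tag{3.5}$$

The sum in (3.1) omits the self-interaction of the site $r_j$. It therefore falls short of the first integral in (3.4), and this is the source of the logarithm.

**Proposition 3.2.** *For $1\le j\le n$,*

$$\sum_{i\ne j}g(r_j,r_i)\le sr_j+L\chi(r_j)-\log(nr_j^2)+O(1). \tag{3.6}$$

*Proof.* Write

$$g(r_j,r(\xi))=2\varphi(\xi)-\log|\xi_j^2-\xi^2|+B(\xi),$$

where

$$\varphi(\xi)=\log\big(r_j+r(\xi)\big),\qquad B(\xi)=\log\frac{\xi_j^2-\xi^2}{y(\xi_j)^2-y(\xi)^2}.$$

We compare the sum of each term with its integral.

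The function $B$ is the logarithm of a product of two divided differences of $\Phi$. It is therefore uniformly bounded together with its derivative, and $\sum_{i\ne j}B(\xi_i)=n\int_0^1B\,d\xi+O(1)$.

Next, $|r'|\le C(1-\xi)^{-1/2}$ and $|r''|\le C(1-\xi)^{-3/2}$, so $|\varphi''|\le C(1-\xi)^{-2}$. For $i<n$ the value $\varphi(\xi_i)$ thus differs from the mean of $\varphi$ over $[\frac{i-1}n,\frac in]$ by $O((n-i)^{-2})$. On the last such interval $0\le r(\xi)\le Cr_j$, so there the difference is $O(1)$. Removing the term $i=j$ gives

$$\sum_{i\ne j}\varphi(\xi_i)=n\int_0^1\varphi\,d\xi-\log(2r_j)+O(1).$$

Finally, the $2n$ points $\pm\xi_i$ have equal spacing $1/n$, so

$$2\xi_j\prod_{i\ne j}|\xi_j^2-\xi_i^2|=\frac{(n+j-1)!\,(n-j)!}{n^{2n-1}}.$$

Stirling's formula gives $\log\Gamma(a+\frac12)=a\log a-a+O(1)$ uniformly for $a\ge\frac12$. Applying it with $a=n(1\pm\xi_j)$ yields

$$\sum_{i\ne j}\log|\xi_j^2-\xi_i^2|=n\int_0^1\log|\xi_j^2-\xi^2|\,d\xi+\log n-\log(2\xi_j)+O(1).$$

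Combining the three estimates with (3.4), and using $\xi_j\le1$, gives (3.6). $\square$

We can now prove Theorem 2. Put $\gamma=\beta/2-1>0$ and $m=n-j+1$, so that $nr_j^2$ is comparable to $m$. By (3.1) and (3.6),

$$\zeta_j\le C\,m^{-1-\gamma}\,n^{\gamma\chi(r_j)}.$$

If $m\le n^{1-\delta/2}$, then $\chi(r_j)\le Cr_j\le Cn^{-\delta/4}$. The last factor is then bounded, and these terms have a bounded sum. By (3.3) the other terms sum to at most $Cn^{\gamma(1-\delta)}n^{-\gamma(1-\delta/2)}$, which tends to zero. Hence $\zeta=O(1)$, and (3.2) and (3.5) give

$$R_\beta(s_n)\ge\frac{s_n}2+\Big(\frac2\pi-\delta\Big)\Big(1-\frac2\beta\Big)\log n-O(1). \tag{3.7}$$

Since $R_\beta$ is nondecreasing and the gaps $s_{n+1}-s_n$ are bounded, the same estimate holds for all large $s$, with $\log s$ in place of $\log n$. As $\delta$ is arbitrary, (1.5) follows.

## 4 THE UPPER BOUND FOR GENERAL $\beta$

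### 4.1 An entropy inequality

Let $w$ be supported on points $z_1<\dots<z_m$ of $(-1,1)$, and describe a configuration $X$ by its occupation numbers $X_i\in\{0,1\}$. For two configurations $X,Y$ of $N$ particles define

$$h(x)=\sum_{z_i\le x}(X_i-Y_i).$$

This function is integer valued, vanishes outside $(-1,1)$, and satisfies $\int h\,dx=S(Y)-S(X)$. Put

$${\cal E}(h)=\frac12\int_{\mathbb R}\int_{\mathbb R}\frac{(h(x)-h(y))^2-|h(x)-h(y)|}{(x-y)^2}\,dx\,dy. \tag{4.1}$$

The integrand is nonnegative, since $h$ takes integer values.

**Proposition 4.1.** *Let $\mu$ and $\nu$ be the laws (1.2) with fields $0$ and $s$. There is a coupling of $X\sim\mu$ and $Y\sim\nu$ for which*

$$\mathbb E\,{\cal E}(h)\le s\,\mathbb E\int h\,dx. \tag{4.2}$$

The coupling is Knothe's. The entropy step adapts the transport proofs, by Gozlan, Roberto, Samson and Tetali [16] and by Slomka [17], of the inequalities of Ahlswede and Daykin [18] and Klartag and Lehec [19].

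*Proof.* Reveal the sites from left to right. Let

$$p_i=\mu(X_i=1\mid X_1,\dots,X_{i-1}),\qquad q_i=\nu(Y_i=1\mid Y_1,\dots,Y_{i-1}).$$

With independent uniform variables $U_i$ on $(0,1)$, set $X_i=1_{U_i<p_i}$ and $Y_i=1_{U_i<q_i}$.

Give site $i$ the label $\ell_i=h(z_i-)+\frac12$ if $p_i\ge q_i$, and $\ell_i=h(z_i-)-\frac12$ otherwise. The label is determined by the earlier sites. If $X_i\ne Y_i$, it is the half-integer level which $h$ crosses at $z_i$.

For each half-integer $\ell$ with $|\ell|\le N+\frac12$, define $X^\ell_i=Y_i$ if $\ell_i=\ell$, and $X_i^\ell=X_i$ otherwise. Then

$$h_\ell(x):=\sum_{z_i\le x}(X_i-X_i^\ell)=1_{h(x)>\ell}-1_{0>\ell}.$$

In particular $X^\ell$ has $N$ particles. The vectors $X^\ell-X$ have disjoint supports, and they sum to $Y-X$.

Let $H$ denote Shannon entropy, and let $b(p)$ be the entropy of a Bernoulli variable with mean $p$. We have $H(X)=\mathbb E\sum_ib(p_i)$ and $H(Y)=\mathbb E\sum_ib(q_i)$. The first $i-1$ coordinates of $X^\ell$ are functions of the first $i-1$ coordinates of $X$ and $Y$. Further conditioning cannot increase entropy, so the chain rule gives

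$$H(X^\ell)\ge\mathbb E\sum_i\Big(b(p_i)+1_{\ell_i=\ell}\big(b(q_i)-b(p_i)\big)\Big).$$

Summing over $\ell$,

$$\sum_\ell\big(H(X^\ell)-H(X)\big)\ge H(Y)-H(X). \tag{4.3}$$

The energy $W(X)=-\sum_{i<k}X_iX_k\log|z_i-z_k|$ is a quadratic form. Therefore

$$W(Y)-W(X)-\sum_\ell\big(W(X^\ell)-W(X)\big)=\frac12\sum_{\ell\ne\ell'}I(h_\ell,h_{\ell'}), \tag{4.4}$$

where $I(f,f')=-\iint\log|x-y|\,df(x)\,df'(y)$. For compactly supported step functions $f,f'$ with no common jump,

$$I(f,f')=\frac12\iint\frac{(f(x)-f(y))(f'(x)-f'(y))}{(x-y)^2}\,dx\,dy.$$

By bilinearity this need only be checked for indicators of two intervals with distinct endpoints, where it is an elementary integral.

Exactly $|h(x)-h(y)|$ of the differences $h_\ell(x)-h_\ell(y)$ are nonzero, and each of these equals ${\rm sgn}(h(x)-h(y))$. So the right side of (4.4) is $\frac12{\cal E}(h)$.

The relative entropy ${\rm KL}(\cdot\,\|\,\mu)$ of the law of a random $N$-particle configuration equals $-H+\beta\,\mathbb EW$ plus an affine function of the mean occupation numbers. It vanishes for $X$. Hence (4.3) and (4.4) give

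$$0\le\sum_\ell{\rm KL}\big({\rm law}(X^\ell)\,\|\,\mu\big)\le{\rm KL}(\nu\|\mu)-\frac\beta2\,\mathbb E\,{\cal E}(h).$$

The coupling is symmetric in $\mu$ and $\nu$, and ${\cal E}(-h)={\cal E}(h)$. So ${\rm KL}(\mu\|\nu)$ is also at least $\frac\beta2\mathbb E\,{\cal E}(h)$. The two relative entropies sum to $\beta s(\langle S\rangle_s-\langle S\rangle_0)$, which proves (4.2). $\square$

### 4.2 The energy estimate

**Proposition 4.2.** *For every integer-valued step function $h$ vanishing outside $(-1,1)$, and every $s\ge1$,*

$${\cal E}(h)\ge2s\int h\,dx-s\Big(\frac s2+\frac2\pi\log s+7\Big). \tag{4.5}$$

*Proof.* Put $x=\cos\theta$, and regard functions on $(-1,1)$ as functions on $(0,\pi)$. Let $\Omega$ be the disjoint union of $(0,\pi)^2$ and $(0,\pi)$. Define $\nabla f$ on $\Omega$ to be $f(\theta)-f(\theta')$ on the first part and $f(\theta)$ on the second. Then (4.1) is the integral of $(\nabla h)^2-|\nabla h|$ against the measure on $\Omega$ with densities

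$$\frac{\sin\theta\sin\theta'}{2(\cos\theta-\cos\theta')^2}\qquad\text{and}\qquad\frac2{\sin\theta}. \tag{4.6}$$

We replace this measure by a smaller one of finite mass. Let $\eta=1/s$, and consider the kernel

$$P(\theta,\theta')=\frac2\pi\sum_{n\ge1}e^{-\eta n}\sin n\theta\sin n\theta'=\frac{\sinh\eta\,\sin\theta\sin\theta'}{\pi\big(\cosh\eta-\cos(\theta-\theta')\big)\big(\cosh\eta-\cos(\theta+\theta')\big)}.$$

It satisfies

$$\kappa(\theta):=1-\int_0^\pi P(\theta,\theta')\,d\theta'=\frac2\pi\arctan\frac{\sinh\eta}{\sin\theta}.$$

Let $\Lambda$ be the measure on $\Omega$ with densities $\pi P/(2\sinh\eta)$ and $\pi\kappa/\sinh\eta$. Its total mass is at most $\pi^2/\sinh\eta\le\pi^2s$. Its densities are at most those in (4.6), because $\arctan a\le a$ and

$$\big(1-\cos(\theta-\theta')\big)\big(1-\cos(\theta+\theta')\big)=(\cos\theta-\cos\theta')^2.$$

With $\hat f_n=\int_0^\pi f\sin n\theta\,d\theta$, Parseval's identity gives, for bounded functions $f$ and $k$,

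$$\int\nabla f\,\nabla k\,d\Lambda=2\sum_{n\ge1}\frac{1-e^{-\eta n}}{\sinh\eta}\,\hat f_n\hat k_n. \tag{4.7}$$

Now take

$$k(\theta)=\frac{\lambda s}\pi\sin\theta,\qquad\lambda=\frac{\sinh\eta}{1-e^{-\eta}}=\frac{1+e^\eta}2\le1+\frac1s.$$

Since $\hat h_1=\int h\,dx$, formula (4.7) gives

$$\int\nabla h\,\nabla k\,d\Lambda=s\int h\,dx,\qquad\int(\nabla k)^2d\Lambda=\frac{\lambda s^2}2.$$

For all real $d$ and $a$ one has $d^2-|d|\ge2ad-(|a|+\frac12)^2$. Applying this with $d=\nabla h$ and $a=\nabla k$, and integrating against $\Lambda$, we obtain

$${\cal E}(h)\ge2s\int h\,dx-\frac{\lambda s^2}2-\int|\nabla k|\,d\Lambda-\frac{\pi^2s}4. \tag{4.8}$$

To evaluate the remaining integral, decompose $k$ into its level sets. Let $f^\phi$ be the indicator of $(\phi,\pi-\phi)$. Then

$$|\nabla k|=\frac{\lambda s}\pi\int_0^{\pi/2}(\nabla f^\phi)^2\cos\phi\,d\phi.$$

The coefficient $\hat f^\phi_n$ equals $2\cos(n\phi)/n$ for odd $n$ and vanishes for even $n$. Hence, by (4.7),

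$$\int|\nabla k|\,d\Lambda=\frac{4\lambda s}{\pi\sinh\eta}\sum_{n\ {\rm odd}}\frac{1-e^{-\eta n}}{n^2}\Big(1+\frac1{4n^2-1}\Big).$$

For $0<y\le1$ we have $\coth(y/2)\le3/y$, and so

$$\sum_{n\ {\rm odd}}\frac{1-e^{-\eta n}}{n^2}=\frac12\int_0^\eta\log\coth\frac y2\,dy\le\frac\eta2\,(\log3s+1).$$

The rest of the sum is at most $\eta\sum_{n\ {\rm odd}}1/(n(4n^2-1))<0.4\,\eta$. Thus

$$\int|\nabla k|\,d\Lambda\le\frac{2\lambda s}\pi(\log s+3).$$

The three terms subtracted in (4.8) therefore total at most $s$ times

$$\Big(1+\frac1s\Big)\Big(\frac s2+\frac2\pi(\log s+3)\Big)+\frac{\pi^2}4\le\frac s2+\frac2\pi\log s+\frac12+\frac{12}\pi+\frac{\pi^2}4.$$

Here we used $(\log s+3)/s\le3$. The constant on the right is less than 7. $\square$

Taking the mean of (4.5) and comparing with (4.2) gives

$$\langle S\rangle_s-\langle S\rangle_0=\mathbb E\int h\,dx\le\frac s2+\frac2\pi\log s+7.$$

Finitely supported weights suffice in (1.3), so with Section 2.1 this proves Theorem 3.

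### 4.3 Tails of the dipole moment

For $t\ge0$,

$$\log\big\langle e^{t(S-\langle S\rangle_0)}\big\rangle_0=\beta\int_0^{t/\beta}\big(\langle S\rangle_s-\langle S\rangle_0\big)ds\le\beta\int_0^{t/\beta}R_\beta(s)\,ds. \tag{4.9}$$

Negative $t$ is handled by reflecting the weight. Theorem 1 now gives the first inequality in (1.7), and Markov's inequality with $t=2\beta u$ gives the second. In the same way Theorem 3 gives the upper bound in (1.8).

For the lower bound in (1.8), use the weight of Section 3 with the field $-s_n/2$ absorbed into it. Put $\rho_n=2\sum_jr_j$. The configuration $-X_0$ has probability

$$e^{-\beta s_n\rho_n/2}\,{\rm Pr}(X_0)\ge e^{-\beta s_n\rho_n/2-O(1)}.$$

By Proposition 3.1 its dipole moment exceeds the mean by at least $\rho_n-C$. Eliminating $s_n$ by (3.5) gives

$$\log T_\beta(\rho_n-C)\ge-\beta\rho_n^2+\frac{b_1}2(\beta-2)\,\rho_n\log\rho_n-O(\rho_n).$$

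The sequence $\rho_n$ tends to infinity with bounded increments, and $T_\beta$ is nonincreasing. This proves the lower bound and completes the proof of Corollary 4.

## 5 ELECTROSTATIC INTERPRETATION OF THE EXCESS

The argument in this section is heuristic and is not used in the proofs. Dyson [20] observed that the free energy of a log-gas of density $\rho$ contains, besides the Coulomb energy, the local term

$$\Big(\frac1\beta-\frac12\Big)\int\rho\log\rho\,dx. \tag{5.1}$$

It combines the entropy with the absent self-interaction of the charges. For $\beta>2$ it is concave, so the local cost of an additional carrier falls as the carriers become denser.

In the gas of Section 3 the carriers are at first a few holes on the left and a few particles on the right. As the field rises from $-s/2$ to $0$, their density grows by a factor of order $s$. By (5.1) this acts like an additional potential $(\frac12-\frac1\beta)(\log s)\,{\rm sgn}\,x$, in the same direction as the field.

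A conducting segment responds to a potential $\sum_mb_m\cos m\theta$ with the dipole moment $b_1/2$, and ${\rm sgn}\,x$ has $b_1=4/\pi$. The additional potential therefore contributes $\frac1\pi(1-\frac2\beta)\log s$. The rise of the field from $0$ to $s/2$ contributes the same amount by symmetry, and the sum is the coefficient in (1.5).

This suggests that $(R_\beta(s)-s/2)/\log s$ tends to $\frac2\pi\max(0,1-\frac2\beta)$ for every $\beta>0$. We have proved the lower bound for all $\beta$, and the upper bound for $\beta=2,1,\frac12,\dots$. For $\beta>2$ our two coefficients differ by $4/(\pi\beta)$.
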